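# The Exact Rate of Convergence from Surrogate Risk Minimizers to the Bayes Optimal Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are usually trained by minimizing a surrogate of the 0-1 loss. Zhang, Liu and Tao showed that an excess surrogate risk $O(n^{-p})$ gives an excess classification risk $O(n^{-pI})$, where $I$ is the consistency intensity of the loss. Is this the true rate of the empirical minimizer? If not, which feature of the loss sets the rate? We answer both questions for hypothesis classes whose level sets have VC dimension at most $d$. We attach to each loss an explicit integral $N(\varepsilon)$, its *resolution cost*. In the worst case, $dN(\varepsilon)$ examples are necessary and sufficient for an excess risk of order $\varepsilon$. The two bounds match up to universal constants. They cover every convex Bayes-risk consistent loss, as well as non-convex monotone losses, and they need no boundedness. It follows that (1) the exact rate of the logistic and squared losses is $n^{-1/3}$, (2) strictly convex losses can match the hinge loss, with a threshold at $I=3/4$, and (3) no dependence of the loss on the sample size can beat $\sqrt{d/n}$.

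## I. Introduction

The Bayes optimal classifier minimizes the 0-1 risk, but practical algorithms minimize the empirical risk of a surrogate loss $\phi$. Most surrogates in use are Bayes-risk consistent [3], [21]. To choose among them, one needs to know how fast each empirical minimizer $f_n$ approaches the Bayes risk.

The main theorem of Zhang, Liu and Tao [20] turns a surrogate rate $n^{-p}$ into a classification rate $n^{-pI}$. They mainly consider $p=1/2$, the value supplied by uniform convergence. The theorem leaves $p$ undetermined and gives only an upper bound, so it cannot rank two losses. Its authors ask for lower bounds and for the fastest rate that any surrogate can achieve.

We determine the worst-case rate of $f_n$ itself. Let $C^*$ be the optimal conditional $\phi$-risk. Let $r_\varepsilon(c)$ be the radius of the window around $c$ on which $C^*$ bends as much as it does on $[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$ (Definition 3), and put
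$$N(\varepsilon)=\int_0^1\frac{c(1-c)}{r_\varepsilon(c)^3}\,dc .$$
Consider all well-specified classes whose level sets have VC dimension at most $d$. Our main theorem (Theorem 4) states that the worst-case excess risk of $f_n$ over them is, up to universal constants,
$$\inf\{\varepsilon:\ dN(\varepsilon)\le n\}.$$
For fixed $d$ this gives the following rates.

| Loss | $I$ | Bound of [20], $p=1/2$ | Exact rate |
|---|---|---|---|
| hinge | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $5/6-z+z^6/6$ | $5/6$ | $n^{-5/12}$ | $n^{-1/2}$ |
| $3/4-z+z^4/4$ | $3/4$ | $n^{-3/8}$ | $(\log n/n)^{1/2}$ |
| logistic, squared | $1/2$ | $n^{-1/4}$ | $n^{-1/3}$ |
| exponential | $1/2$ | $n^{-1/4}$ | $n^{-1/4}$ |

The best exponent available at intensity $I$ is $\min\{1/2,\,2I/3\}$. When $C^*$ is Lipschitz, the rate $n^{-I/2}$ is tight if and only if $C^*$ has a corner.

**Advantages and Disadvantages.** Our bounds are two-sided and have no logarithmic gap. They apply even when the excess surrogate risk of $f_n$ is infinite, in which case no transfer inequality is informative. Their constants do not depend on the loss, so the loss may vary with $n$. On the other hand, they describe the worst case, and the hard distribution depends on $n$. A particular class or a low-noise distribution can give faster convergence.

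**Organization.** Section II fixes the setting and reviews earlier work. Section III defines the resolution cost and proves the main theorem. Section IV computes the rates of specific losses, including the modified hinge loss of [20]. Section V concludes.

## II. Preliminaries

### A. Notation

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$, with empirical measure $P_n$. Put
$$Z=(1+Y)/2,\qquad \eta(x)=P(Y=1\mid X=x),\qquad v(c)=c(1-c).$$
The 0-1 risk is $R(f)=P(\operatorname{sgn}f(X)\ne Y)$, and its infimum is $R^*$. Recall that
$$R(f)-R^*=\mathbb E\big[|2\eta-1|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}(2\eta-1)\}\big].$$
The $\phi$-risk is $R_\phi(f)=\mathbb E\phi(Yf(X))$. Its infimum over measurable functions is $R^*_\phi$, and its empirical version is $\hat R_\phi$. A class $\mathcal F$ is *well specified* if $\inf_{\mathcal F}R_\phi=R_\phi^*$, as assumed in [20]. A *$\xi$-minimizer* is an $f_n\in\mathcal F$ with $\hat R_\phi(f_n)\le\inf_{\mathcal F}\hat R_\phi+\xi$.

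**Definition 1** ([2]). A class $\mathcal F$ has *dimension at most $d$* if, for each $u\in\mathbb R$, the family $\{\{f>u\}:f\in\mathcal F\}$ has VC dimension at most $d$.

This is Baraud's weak VC-major dimension. It is at most the pseudo-dimension, and composing with a fixed monotone function does not increase it [2, Propositions 1 and 3]. It is also finite for some nonparametric classes. For instance, the functions $g(\langle\theta,x\rangle)$ on $\mathbb R^k$, with $\theta$ and the monotone link $g$ both free, have dimension at most $k+1$.

We take $d\ge1$ and make the customary assumption that all suprema are measurable. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

### B. Bayes-risk Consistency and Admissible Losses

For $p,\theta\in[0,1]$ define
$$C(p,z)=p\phi(z)+(1-p)\phi(-z),\qquad C^*(p)=\inf_zC(p,z),\qquad \psi(\theta)=C^*(\tfrac12)-C^*(\tfrac{1+\theta}2).$$
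Then $R^*_\phi=\mathbb E\,C^*(\eta(X))$. After subtracting a constant, we assume $\inf\phi=0$.

**Definition 2.** A measurable loss $\phi:\mathbb R\to[0,\infty)$ is *admissible* if:

- for some $z_0\in(0,\infty]$, $\phi$ is nonincreasing on $\{z\le z_0\}$, and $\phi(z)\ge\phi(z_0)$ for $z>z_0$;
- $C(p,\cdot)$ attains its infimum for $0<p<1$;
- $\psi(\theta)>0$ for $\theta>0$.

A convex loss is Bayes-risk consistent exactly when $\phi'(0)$ exists and is negative [3]. Every such loss is admissible: take $z_0$ to be a minimizer of $\phi$, or $\infty$ if there is none, and note that $C(p,\cdot)$ is coercive and $C^*(1/2)=\phi(0)$. The ramp loss and the 0-1 loss are also admissible.

From now on $\phi$ is admissible. The function $C^*$ is concave, continuous and symmetric about $1/2$, and it vanishes at $0$ and $1$. Hence $\psi$ is convex and strictly increasing. We set $\psi^{-1}(u)=1$ for $u>\psi(1)$.

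### C. Known Rates in Surrogate Risk Optimization

For convex consistent losses, Bartlett, Jordan and McAuliffe [3] proved $\psi(R(f)-R^*)\le R_\phi(f)-R^*_\phi$. The result that we improve is derived from this inequality.

**Theorem 1** ([20, Theorem 2]). *Let $\phi$ be convex and consistent, with $\psi(\theta)\sim(\theta/S)^{1/I}$ as $\theta\to0$. If $R_\phi(f_n)-R_\phi^*=O(n^{-p})$ with high probability, then $R(f_n)-R^*=O(Sn^{-pI})$ with the same probability.*

Later work describes the transfer function more fully. It is linear for polyhedral losses, and of square-root order for smooth losses with positive curvature [9], [15]. Bao [1] expresses it through midpoint Jensen gaps of $C^*$. Smooth losses with a linear transfer are constructed in [6] and [16]. These inequalities concern arbitrary functions $f$, and their tightness does not imply that an empirical minimizer is slow.

Upper bounds for empirical minimizers with bounded losses appear in [3] and [11], and for smoothed hinge losses in [14]. Frongillo et al. [8] characterize, up to a logarithm, the minimax regret of every proper loss in online forecasting without covariates. They use a different Jensen gap of the Bayes risk. We know of no earlier formula that gives the classification rate for every loss.

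Several ideas below are borrowed. The threshold representation is due to Schervish [18], and its combination with the canonical link follows [17]. Treating a class one level at a time follows [2], and offset processes come from [13]. The lower bound draws on the staircase constructions of monotone estimation [4] and on the overfitting examples of [5].

We use three published results.

- **(F1)** [12] The indicator vectors of a family of VC dimension at most $d$ on $m$ points contain at most $e(d+1)(2em/\delta^2)^d$ points that are $\delta$-separated in Euclidean norm, for $0<\delta\le\sqrt m$.
- **(F2)** [19, Theorem 8.1.6] Let $T\ni0$ be a finite subset of the Euclidean ball of radius $\rho$ about $0$, with covering numbers $\mathcal N(\delta)$. For a vector $\sigma$ of independent uniform signs and $q\ge1$,
$$\big\|\max_{x\in T}|\langle\sigma,x\rangle|\big\|_q\lesssim\int_0^\rho\sqrt{\log\mathcal N(\delta)}\,d\delta+\rho\sqrt q .$$
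- **(F3)** [10] If $p>1/k$, then $P(\mathrm{Bin}(k,p)\ge kp)>1/4$. Consequently $P(\mathrm{Bin}(k,p)\le kp)\ge2^{-8}$ for all $k$ and all $p\le3/4$. For $k\ge5$ apply the inequality to $1-p$, and for $k\le4$ use the outcome $0$.

## III. The Exact Rate of Convergence of Empirical Surrogate Risk Minimizers

### A. Intuition of the Method

A classification error of size $\varepsilon$ can cost as little as $\lambda=\psi(\varepsilon)$ in surrogate risk. The empirical minimizer may accept this cost if it recovers $\lambda$ by fitting noise elsewhere, even where $\eta$ is far from $1/2$.

Consider a group of examples with $\eta=c$. Fitting its label frequency gains $\lambda$ per example when that frequency is off by $r_\varepsilon(c)$. This is likely for groups of up to $v(c)/r_\varepsilon(c)^2$ examples. A class of dimension $d$ can fit about $d$ groups in each window, and there are about $1/r_\varepsilon(c)$ windows per unit length. So about $d\int v/r_\varepsilon^3$ examples in total can be overfitted by $\lambda$ each.

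### B. The Resolution Cost of a Loss Function

Let $\bar z$ be $z$ clipped to $[-z_0,z_0]$, and put $s(z)=\phi(-\bar z)-\phi(\bar z)$. The function $s$ is odd and nondecreasing. For $a,y\in\{0,1\}$, define the cost-sensitive loss
$$L_c(a,y)=c(1-y)a+(1-c)y(1-a).$$

**Lemma 1.** *There is a nondecreasing function $c:\mathbb R\to[0,1]$ such that, for all $z$,*
$$\phi(Yz)\ge\int_{\mathbb R}L_{c(t)}(\mathbf 1\{s(z)>t\},Z)\,dt. \tag{1}$$
*Let $w$ be the image of Lebesgue measure under $c$, restricted to $(0,1)$. Then*
$$C^*(p)=\int\min\{c(1-p),(1-c)p\}\,w(dc). \tag{2}$$

*Proof.* Let $\Phi(t)=\max_{p\in[0,1]}(C^*(p)+pt)$, and let $c(t)$ be the largest maximizer. It is a subgradient of the convex function $\Phi$, so it is nondecreasing. We have $\Phi(t)\to0$ as $t\to-\infty$ and $\Phi(t)-t\to0$ as $t\to\infty$. Therefore
$$\Phi(u)-yu=\int L_{c(t)}(\mathbf 1\{u>t\},y)\,dt\qquad(y\in\{0,1\}).$$
Since $C^*(p)\le\phi(-\bar z)-ps(z)$ for every $p$, we have $\Phi(s(z))\le\phi(-\bar z)$. Thus
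$$\phi(Yz)\ge\phi(Y\bar z)=\phi(-\bar z)-Zs(z)\ge\Phi(s(z))-Zs(z),$$
which is (1).

By convex duality, $C^*(p)=\inf_u(\Phi(u)-pu)$. For $0<p<1$, taking $u$ where $c$ crosses $p$ gives (2). For $p\in\{0,1\}$ both sides of (2) vanish. ∎

Equation (2) says that $w=-(C^*)''$. It also gives a formula for the Jensen gap of an interval:
$$J([a,b]):=C^*\Big(\frac{a+b}2\Big)-\frac{C^*(a)+C^*(b)}2=\frac12\int\big(\min\{c-a,b-c\}\big)_+\,w(dc). \tag{3}$$
In particular, $J$ is monotone under inclusion. Write $[c\pm h]=[c-h,c+h]\cap[0,1]$.

**Definition 3.** For $\varepsilon\in(0,1)$, the *resolution* and the *resolution cost* of $\phi$ are
$$r_\varepsilon(c)=\max\{h\ge0:J([c\pm h])\le\psi(\varepsilon)\},\qquad N(\varepsilon)=\int_0^1\frac{v(c)}{r_\varepsilon(c)^3}\,dc .$$

We abbreviate $\lambda=\psi(\varepsilon)$, $r=r_\varepsilon$ and $N=N(\varepsilon)$. Since $J([0,1])=\psi(1)>\lambda$, continuity gives $0<r(c)<\max\{c,1-c\}$ and $J([c\pm r(c)])=\lambda$. By monotonicity of $J$, the function $r$ is 1-Lipschitz. The cost $N$ is finite and nonincreasing in $\varepsilon$. Also $r(1/2)=\varepsilon/2$, so integrating over $|c-1/2|\le\varepsilon/4$ yields
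$$N(\varepsilon)\gtrsim\varepsilon^{-2}. \tag{4}$$

The next two lemmas discretize $N$, one for each bound.

**Lemma 2.** *One can cut $[0,1]$ into consecutive closed intervals $Q_1,\dots,Q_k$ of lengths $\rho_j\le1/3$ with the following properties. Call $Q_j$ inner if $1<j<k$. Put $v_j=\max_{Q_j}v$. Put $x_j=\sqrt{v_j}/\rho_j$ for inner intervals and $x_j=0$ for all other integers $j$.*

1. *If $Q_j$ is inner, then $w(Q_j)\lesssim\lambda/\rho_j$, and $v(c)\gtrsim v_j+\rho_j$ on $Q_j$.*
2. *$\int_{Q_1}c\,w(dc)\le2\lambda$ and $\int_{Q_k}(1-c)\,w(dc)\le2\lambda$.*
3. *$\sum_jx_j^2\lesssim N$.*

*Proof.* Since $\int_0^11/r\ge1$, we can choose the intervals so that all the integrals $\int_{Q_j}1/r$ are equal and lie in $[1/5,1/4]$. As $r$ is 1-Lipschitz, $\log r$ varies by at most $1/4$ on each interval. Hence
$$r(c)/7\le\rho_j\le r(c)/3\qquad(c\in Q_j).$$
The neighbors of $Q_j$ therefore have length at least $3\rho_j/7$.

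If $Q_j$ is inner, its points are thus at distance at least $3\rho_j/7$ from $0$ and $1$. This gives $v(c)\gtrsim\rho_j$, and then $v_j\le v(c)+\rho_j\lesssim v(c)$. Fix $c_0\in Q_j$. The points of $Q_j$ are also at distance at least $3\rho_j/7$ from both ends of $[c_0\pm r(c_0)]$, so (3) gives $\rho_jw(Q_j)\lesssim\lambda$.

Claim 2 follows from (3) applied to $[0,r(0)]$ and $[1-r(1),1]$. Claim 3 follows from $x_j^2\lesssim\int_{Q_j}v/r^3$. ∎

**Lemma 3.** *There are finitely many disjoint intervals $[a_j,b_j]\subset[0,1]$, with $a_j+b_j\le1$ and $J([a_j,b_j])=\lambda$, such that the numbers*
$$p_j=\min\{b_j,3/4\},\qquad\omega_j=v(p_j)/(b_j-a_j)^2$$
*satisfy $\omega_j\gtrsim1$ and $\sum_j\omega_j\gtrsim N$.*

*Proof.* Select windows $[a_j,b_j]=[c_j\pm r(c_j)]$ with $c_j\in[0,1/2]$ one at a time. At each step, consider the windows disjoint from those already selected, and take one whose radius is at most twice the infimum of their radii. The process stops because $\min r>0$.

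Put $h_j=r(c_j)$. Then $h_j\le b_j-a_j\le2h_j$ and $a_j+b_j\le1$. If $b_j\le1/2$, then $v(p_j)\ge\max\{v(c_j),h_j/2\}$. Otherwise $v(p_j)\ge3/16$. In both cases
$$\omega_j\gtrsim(v(c_j)+h_j)/h_j^2\ge1 .$$

The window of each $c\in[0,1/2]$ meets a selected window. For the first such $j$ we have $h_j\le2r(c)$ and $|c-c_j|\le3r(c)$. Using the symmetry of $r$ and $v$,
$$N\lesssim\sum_j\int_{\mathbb R}\frac{v(c_j)+|c-c_j|}{(h_j+|c-c_j|)^3}\,dc\lesssim\sum_j\frac{v(c_j)+h_j}{h_j^2}\lesssim\sum_j\omega_j .\qquad∎$$

### C. The Upper Bound

We first bound the overfitting at a single threshold. In this subsection $q\ge1$ and $D=d+q$. In Lemmas 4 and 5, $\mathcal A$ is a family of subsets of $\{1,\dots,m\}$ with VC dimension at most $d$.

**Lemma 4.** *For independent uniform signs $\sigma_i$ and $b>0$,*
$$\Big\|\max_{A\in\mathcal A}\Big|\sum_{i\in A}\sigma_i\Big|\Big\|_q\lesssim\sqrt{Dm},\qquad\Big\|\max_{A\in\mathcal A}\Big(\sum_{i\in A}(\sigma_i-b)\Big)_+\Big\|_q\lesssim D^{3/4}m^{1/4}b^{-1/2}.$$

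*Proof.* Assume $m\ge1$. Let $M_u$ be the maximum of $|\sum_A\sigma_i|$ over $A\in\mathcal A\cup\{\emptyset\}$ with $|A|\le u$. For $0<u\le m$, (F1) and (F2) give
$$\|M_u\|_{2q}\lesssim\sqrt{du\log(em/u)}+\sqrt{qu}\lesssim\sqrt D\,u^{1/3}m^{1/6}.$$
The last bound also holds for $u>m$, since then $M_u=M_m$. Taking $u=m$ proves the first claim.

Now take $u=D^{3/4}m^{1/4}b^{-3/2}$, so that $\|M_{2^lu}\|_{2q}\lesssim2^{l/3}bu$. Split the sets according to their size. Since $(M-a)_+\le M^2/(4a)$ for $a>0$, the second maximum is at most
$$M_u+\sum_{l\ge1}(M_{2^lu}-2^{l-1}bu)_+\le M_u+\sum_{l\ge1}\frac{M_{2^lu}^2}{2^{l+1}bu}.$$
Its $L^q$ norm is $\lesssim bu\sum_{l\ge0}2^{-l/3}\lesssim bu$. ∎

**Lemma 5.** *Let $c\in(0,1)$ and $h\ge0$. Let $Z_1,\dots,Z_m$ be independent Bernoulli variables with means at least $c+h$. Put*
$$G=\max_{A\in\mathcal A}\Big(\sum_{i\in A}(c-Z_i)\Big)_+,\qquad\mu=m+q/v(c).$$
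*Then $\|G\|_q\lesssim\sqrt{v(c)D\mu}$. If $h>0$, also $\|G\|_q\lesssim(v(c)D)^{3/4}\mu^{1/4}h^{-1/2}$.*

*Proof.* Decreasing the $Z_i$ increases $G$. By coupling, we may assume that all means equal $\pi=c+h$, and that $h=0$ for the first claim. If $\pi=1$, then $G=0$. Otherwise put
$$\alpha=\frac c\pi,\qquad\beta=\frac{1-c}{1-\pi},\qquad b=\frac{1-\alpha/\beta}2=\frac h{2\pi(1-c)}<\frac12 .$$
For independent copies $Z_i'$,
$$c-Z_i=\mathbb E\big[\alpha Z_i'(1-Z_i)-\beta Z_i(1-Z_i')\,\big|\,Z_i\big].$$
By Jensen's inequality, it suffices to bound the norm with $c-Z_i$ replaced by the expression inside the expectation.

That expression vanishes unless $Z_i\ne Z_i'$. Condition on the set of such indices. Its size $\nu$ has law $\mathrm{Bin}(m,2v(\pi))$, so $\|\nu\|_q\lesssim mv(\pi)+q$. On this set, the $\sigma_i=Z_i'-Z_i$ are independent uniform signs. The expression equals $\alpha$ when $\sigma_i=1$ and $-\beta$ when $\sigma_i=-1$. It is at most $\frac\alpha{1-b}(\sigma_i-b)$, because $\frac{1+b}{1-b}\le\frac1{1-2b}=\frac\beta\alpha$.

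For $h=0$, the first bound of Lemma 4 now gives the first claim. For $h>0$, the second bound gives
$$\|G\|_q\lesssim\alpha b^{-1/2}D^{3/4}(mv(\pi)+q)^{1/4}=\sqrt{2v(c)/h}\;D^{3/4}\big(\alpha^2mv(\pi)+\alpha^2q\big)^{1/4}.$$
The claim follows from $\alpha\le1$ and $\alpha v(\pi)\le v(c)$. ∎

Next we combine all thresholds. Fix jointly measurable sets $B_t$ with $\{\eta>c(t)\}\subset B_t\subset\{\eta\ge c(t)\}$. Define
$$A_t(f)=\{s\circ f>t\},\qquad\hat E_t(f)=P_n\big[(Z-c(t))(\mathbf 1_{B_t}-\mathbf 1_{A_t(f)})\big],\qquad G_t=\sup_{f\in\mathcal F}(-\hat E_t(f))_+ .$$
Thus $\hat E_t(f)$ is the empirical $L_{c(t)}$-risk of $A_t(f)$ minus that of $B_t$. Let $\mathcal T$ be the set of $t$ for which $c(t)$ lies in an inner interval of Lemma 2.

**Lemma 6.** *If $\mathcal F$ has dimension at most $d$ and $DN\le2n$, then $\|\int_{\mathcal T}G_t\,dt\|_q\lesssim\lambda$.*

*Proof.* Condition on $X_1,\dots,X_n$. Assign to each example an index $\iota$ with $\eta(X_i)\in Q_\iota$. For an inner interval $Q_j$, divide the examples into shells by their distance from $j$ in index:

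- shell $0$ contains those with $|\iota-j|\le1$;
- shell $l\ge1$ contains those with $2^{l-1}<|\iota-j|\le2^l$.

Let $m_{jl}$ be the size of shell $l$, and put
$$\mu_{jl}=m_{jl}+qx_j^2,\qquad y_{jl}=2^{-l}\sum_{0<|i-j|\le2^{l-1}}x_i\quad(l\ge1).$$
Each $y_{jl}$ is an average of $2^l$ terms, and each example lies in shell $l$ for at most $2^{l+2}$ values of $j$. Lemma 2 therefore gives
$$\sum_jy_{jl}^2\le\sum_jx_j^2\lesssim n/D,\qquad\sum_j\mu_{jl}\lesssim2^ln. \tag{5}$$

Fix $t$ with $c=c(t)\in Q_j$. Suppose that shell $l\ge1$ contains examples with $\iota>j$. Then $Q_{j+1},\dots,Q_{j+2^{l-1}}$ are inner. Let $c+h$ be the right end of the last of them, so that these examples have $\eta\ge c+h$. By concavity, $v(u)\ge v(c)(c+h-u)/h$ on $[c,c+h]$. Hence
$$\sum_{i=j+1}^{j+2^{l-1}}\frac1{x_i}\le\int_c^{c+h}\frac{du}{\sqrt{v(u)}}\le\frac{2h}{\sqrt{v(c)}} .$$
The Cauchy–Schwarz inequality then gives
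$$\sqrt{v(c)}/h\lesssim2^{-l}y_{jl}. \tag{6}$$
The same bound holds on the left of $Q_j$.

We have
$$-n\hat E_t(f)=\sum_{X_i\in B_t\setminus A_t(f)}(c-Z_i)+\sum_{X_i\in A_t(f)\setminus B_t}(Z_i-c).$$
Split both sums into shells. Apply Lemma 5 to each piece, with $1-Z_i$ and $1-c$ in the second sum. Lemma 2 gives $1/v(c)\lesssim x_j^2$, so the quantity $\mu$ of Lemma 5 is $\lesssim\mu_{jl}$. Using (6),
$$n\|G_t\|_q\lesssim\sqrt{v_j}\Big(D^{1/2}\mu_{j0}^{1/2}+D^{3/4}\sum_{l\ge1}2^{-l/2}y_{jl}^{1/2}\mu_{jl}^{1/4}\Big).$$

The set of such $t$ has Lebesgue measure $w(Q_j)\lesssim\lambda/\rho_j$. By Minkowski's inequality,
$$n\Big\|\int_{\mathcal T}G_t\,dt\Big\|_q\lesssim\lambda D^{1/2}\sum_jx_j\mu_{j0}^{1/2}+\lambda D^{3/4}\sum_{l\ge1}2^{-l/2}\sum_jx_jy_{jl}^{1/2}\mu_{jl}^{1/4}.$$
Apply Cauchy–Schwarz to the first sum, and Hölder's inequality with exponents $2,4,4$ to the sum over $j$ in the second. By (5), the right side is $\lesssim\lambda n(1+\sum_l2^{-l/4})\lesssim\lambda n$. The bound is uniform in $X_1,\dots,X_n$, so it holds unconditionally. ∎

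**Theorem 2.** *Let $\mathcal F$ have dimension at most $d$, and let $\varepsilon\in(0,1)$.*

*(i) If $n\ge dN(\varepsilon)$, every $\xi$-minimizer satisfies*
$$\mathbb ER(f_n)-R^*\lesssim\varepsilon+\psi^{-1}\Big(\inf_{\mathcal F}R_\phi-R_\phi^*+\xi\Big).$$

*(ii) Suppose that some $f^*\in\mathcal F$ has $R_\phi(f^*)=R^*_\phi$. Let $\delta\in(0,1/2)$ and $n\ge(d+\log\frac1\delta)N(\varepsilon)$. With probability at least $1-\delta$, every $\xi$-minimizer satisfies*
$$R(f_n)-R^*\lesssim\varepsilon+\psi^{-1}(\zeta+\xi),\qquad\zeta=\frac{C^*(\delta/n)}\delta\log\frac1\delta .$$

*Proof.* Take $q=1$ for (i) and $q=1+\log(1/\delta)$ for (ii). In both cases $DN\le2n$.

*Step 1: an inequality for all $f\in\mathcal F$.* Put $\hat L=\int P_nL_{c(t)}(\mathbf 1_{B_t},Z)\,dt$. By Lemma 1,
$$\mathbb E\hat L=R_\phi^*,\qquad\hat R_\phi(f)-\hat L\ge\int\hat E_t(f)\,dt .$$
Put
$$E_t(f)=\mathbb E\hat E_t(f)=\mathbb E\big[|\eta-c(t)|\mathbf 1_{A_t(f)\triangle B_t}\big],\qquad U_t=\sup_{\mathcal F}|E_t-\hat E_t|,\qquad\tau=\lambda/\varepsilon .$$

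Let $|t|\le\tau$ and $\theta=|2c(t)-1|$. Since $c(t)$ maximizes $C^*(p)+pt$, comparison with $p=1/2$ gives $\psi(\theta)\le\tau\theta/2$. If $\theta>\varepsilon$, convexity would give $\psi(\theta)\ge\tau\theta$. Hence $|c(t)-1/2|\le\varepsilon/2$.

Suppose that $f$ has the wrong sign at $x$ and $|2\eta(x)-1|>\varepsilon$. Then $x\in A_t(f)\triangle B_t$ for all $t\in(0,\tau)$ if $\eta(x)>1/2$, and for all $t\in(-\tau,0)$ otherwise. For these $t$ we have $|\eta(x)-c(t)|\ge(|2\eta(x)-1|-\varepsilon)/2$. Therefore
$$\int_{-\tau}^\tau E_t(f)\,dt\ge\frac\tau2(R(f)-R^*-\varepsilon).$$
Use $\hat E_t\ge E_t-U_t$ for $|t|\le\tau$ and $\hat E_t\ge-G_t$ for other $t$. This gives
$$R(f)-R^*\le\varepsilon+\frac{2\varepsilon}\lambda\Big(\hat R_\phi(f)-\hat L+\int_{-\tau}^\tau U_t\,dt+\int_{\mathbb R}G_t\,dt\Big). \tag{7}$$

*Step 2: the two integrals.* Symmetrization, contraction and Lemma 4 give $\mathbb EU_t\lesssim\sqrt{d/n}$. By the bounded differences inequality and (4), $\|U_t\|_q\lesssim\sqrt{D/n}\lesssim\varepsilon$. Together with Lemma 6,
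$$\Big\|\int_{-\tau}^\tau U_t\,dt+\int_{\mathcal T}G_t\,dt\Big\|_q\lesssim\lambda. \tag{8}$$

For $t\notin\mathcal T$ we use $G_t\le P_nL_c(\mathbf 1_{B_t},Z)$, where $c=c(t)$. This is at most $c+P_n[Z\mathbf 1\{\eta\le c\}]$, and the symmetric bound holds with $1-c$. These bounds vanish almost surely at $c=0$ and $c=1$ respectively. By Lemma 2,
$$\int_{\mathbb R\setminus\mathcal T}G_t\,dt\le4\lambda+P_nT,\qquad T=Z\,w(Q_1\cap[\eta,1])+(1-Z)\,w(Q_k\cap[0,\eta]). \tag{9}$$
Since $\mathbb E[Z\mathbf 1\{\eta\le c\}]\le c$, Fubini's theorem and Lemma 2 give $\mathbb ET\le4\lambda$.

*Step 3: proof of (i).* Put $a=\inf_{\mathcal F}R_\phi-R^*_\phi+\xi$. For each fixed $f\in\mathcal F$ we have $\hat R_\phi(f_n)\le\hat R_\phi(f)+\xi$. Taking expectations in (7) therefore gives
$$\mathbb ER(f_n)-R^*\lesssim\varepsilon(1+a/\psi(\varepsilon)).$$
Since $N$ is nonincreasing, we may replace $\varepsilon$ by $\max\{\varepsilon,\psi^{-1}(a)\}$, which proves (i). If this maximum is $1$, the claim is trivial.

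*Step 4: proof of (ii).* Choose
$$B_t=\{\eta>c(t)\}\cup\big(\{\eta=c(t)\}\cap A_t(f^*)\big).$$
The right side of (1) has conditional mean at least $C^*(\eta)$. As $R_\phi(f^*)=R_\phi^*$, (1) is almost surely an equality at $z=f^*(X)$, and $s(f^*(X))$ minimizes $\Phi(u)-\eta(X)u$. Hence $\mathbf 1_{B_t}(X)=\mathbf 1_{A_t(f^*)}(X)$ for all $t\ne s(f^*(X))$. It follows that $\hat L=\hat R_\phi(f^*)$ almost surely, and so $\hat R_\phi(f_n)-\hat L\le\xi$.

By Markov's inequality, the variable in (8) is $\lesssim\lambda$ except with probability $\delta/4$.

Put $u=\delta/(4n)$. Except with probability $\delta/4$, no example carries a label of conditional probability less than $u$. On that event, (2) and symmetry show that every sample value of $T$ is at most
$$M:=w([u,1/2])\le2C^*(u)/u\le8nC^*(\delta/n)/\delta .$$
Bernstein's inequality for $\min\{T,M\}$ gives $P_nT\lesssim\lambda+\zeta$ outside a further event of probability $\delta/4$.

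Now (7) and (9) give $R(f_n)-R^*\lesssim\varepsilon(1+(\zeta+\xi)/\psi(\varepsilon))$. We enlarge $\varepsilon$ as in Step 3. ∎

The term $\zeta$ is $O(\log(1/\delta)/n)$ when $C^*$ is Lipschitz, and $O(\log(n/\delta)\log(1/\delta)/n)$ for the logistic loss. Theorem 2 contains Theorem 1: taking $\mathcal F=\{f\}$ in (i) and letting $n\to\infty$ gives $R(f)-R^*\lesssim\psi^{-1}(R_\phi(f)-R_\phi^*)$ for every $f$.

### D. The Lower Bound and the Main Theorem

A single class is extremal for all losses. Let $d\ge2$ and $\mathcal X=\{0,\dots,d-1\}\times\mathbb R$. The class $\mathcal F_d$ consists of the function $f^\circ(i,u)=u$, together with all $f$ such that each $f(i,\cdot)$ is nondecreasing and $f(0,\cdot)<0$. Two points on the same line cannot be shattered by its level sets, so $\mathcal F_d$ has dimension at most $d$.

**Theorem 3.** *There is a universal $\kappa>0$ with the following property. If $n\le dN(\varepsilon)$, there is a distribution with $R_\phi(f^\circ)=R_\phi^*$ such that, with probability at least $\kappa$, every $\kappa\psi(\varepsilon)$-minimizer over $\mathcal F_d$ satisfies $R(f_n)-R^*\ge\kappa\varepsilon$.*

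*Proof.* Take the intervals of Lemma 3, numbered from left to right, and put $\Omega=\sum_j\omega_j$. All scores below are chosen in $[-z_0,z_0]$, where $C(p,z)=\phi(-z)-ps(z)$. On this range,
$$[C(p,z')-C(p,z)]-[C(p',z')-C(p',z)]=(p'-p)(s(z')-s(z)). \tag{10}$$

*Step 1: the scores.* Let $z_j$ minimize $C(p_j,\cdot)$, for $j\ge1$. We claim that
$$C(a_j,z_j)\ge C^*(a_j)+\lambda. \tag{11}$$
The affine function $C(\cdot,z_j)$ lies above $C^*$ and touches it at $p_j$.

- If $p_j=b_j$, evaluating it at the midpoint of $[a_j,b_j]$ gives (11), even with $2\lambda$.
- If $p_j=3/4<b_j$, it is nonincreasing, so $C(a_j,z_j)\ge C^*(1/2)$. Also $a_j\le b_j\le1-a_j$ gives $C^*(b_j)\ge C^*(a_j)$, so $\lambda\le C^*(1/2)-C^*(a_j)$.

Let $z_j^-$ minimize $C(a_j,\cdot)$. If $a_1=0$, let $z_1^-$ do so to within $\lambda/2$. By (10) and (11), $s(z_j^-)<s(z_j)$. For $j\ge2$, (10) also gives $s(z_{j-1})\le s(z_j^-)$. Scores in $[-z_0,z_0]$ with equal $s$ have equal losses, so we may arrange that $z_{j-1}\le z_j^-<z_j$. Using (10) again,
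$$C(p,z_j)-C(p,z_j^-)\ge\lambda/2\qquad\text{for all }p\le a_j. \tag{12}$$

Let $p_*=1/2+\varepsilon/4$, and let $z_*$ minimize $C(p_*,\cdot)$. Then $C^*(p)\le C^*(p_*)-(p-p_*)s(z_*)$ for all $p$. Taking $p=1/2$ gives $s(z_*)>0$, so $z_*>0$. Taking $p=(1+\varepsilon)/2$ gives $s(z_*)\le4\lambda/\varepsilon$. Hence
$$C(p,-z_*)-C(p,z_*)=(2p-1)s(z_*)\le2\lambda\qquad\text{for all }p\le p_*. \tag{13}$$

*Step 2: the distribution.* Let $\gamma\le1/2$ be a constant chosen below. Give the point $x_*=(0,z_*)$ mass $\gamma$, and set $\eta(x_*)=p_*$. For $1\le i\le d-1$ and each $j$, give the *cell* $(i,z_j)$ mass
$$\pi_j=\frac{(1-\gamma)\omega_j}{(d-1)\Omega},$$
and set $\eta=p_j$ there. Then $f^\circ$ minimizes the $\phi$-risk. Since $n\le dN\lesssim(d-1)\Omega$, we have $n\pi_j\lesssim\omega_j$.

*Step 3: many cells can be overfitted.* Call a cell *low* if it contains an example and its fraction of positive labels is at most $a_j$. The likelihood ratio of $k$ Bernoulli$(a_j)$ labels to $k$ Bernoulli$(p_j)$ labels has second moment
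$$\big(1+(p_j-a_j)^2/v(p_j)\big)^k\le e^{k/\omega_j}.$$
By Cauchy–Schwarz and (F3), a cell with $k\ge1$ examples is low with probability at least $2^{-16}e^{-k/\omega_j}$.

Let $V$ be the fraction of the sample that lies in low cells. Given that $X_1$ falls in a particular cell, that cell has expected size at most $1+n\pi_j\lesssim\omega_j$. By Jensen's inequality,
$$\mathbb EV=P(X_1\text{ lies in a low cell})\ge\kappa_1$$
for a universal $\kappa_1\in(0,1)$ that does not depend on $\gamma$. Since $V\le1$, we get $P(V\ge\kappa_1/2)\ge\kappa_1/2$.

Let $V_*$ be the fraction of the sample at $x_*$, and take $\gamma=\kappa_1^2/128$. By Markov's inequality, $P(V_*>\kappa_1/32)\le\kappa_1/4$. Given the $X_i$, the labels at $x_*$ are independent of $V$. By (F3), the following three events therefore hold together with probability at least $2^{-10}\kappa_1$:

- $V\ge\kappa_1/2$;
- $V_*\le\kappa_1/32$;
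- at most a fraction $p_*$ of the labels at $x_*$ are positive.

*Step 4: $f^\circ$ is rejected.* Let $g$ equal $-z_*$ on line $0$, $z_j^-$ on low cells, and $z_j$ on the other cells. By Step 1, $g$ extends to a member of $\mathcal F_d$. On the event above, (12) and (13) give
$$\hat R_\phi(f^\circ)-\hat R_\phi(g)\ge\lambda V/4-2\lambda V_*\ge\kappa_1\lambda/16. \tag{14}$$
So $f^\circ$ is not a $(\kappa_1\lambda/32)$-minimizer. Every other member of $\mathcal F_d$ is negative at $x_*$, and hence has excess risk at least $\gamma\varepsilon/2$. ∎

Let $\mathcal R_\phi(n,d)$ be the supremum of $\mathbb ER(f_n)-R^*$ over all distributions, all well-specified classes of dimension at most $d$, and all empirical $\phi$-risk minimizers $f_n$ over these classes.

**Theorem 4 (Main theorem).** *For every admissible loss $\phi$, every $n\ge1$ and every $d\ge2$,*
$$\mathcal R_\phi(n,d)\asymp\inf\Big\{\varepsilon\in(0,1):\ d\int_0^1\frac{c(1-c)}{r_\varepsilon(c)^3}\,dc\le n\Big\},$$
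*where $\inf\emptyset=1$. The constants are universal.*

*Proof.* Apply Theorem 2(i) to each $\varepsilon$ above the infimum, and Theorem 3 to each $\varepsilon$ below it. The proof of Theorem 3 applies unchanged to the finite class formed by $f^\circ$ and the possible functions $g$, over which exact minimizers exist. ∎

The next theorem shows how much of the rate is decided by $\psi$ alone. Write $|w|$ for the total mass of $w$. It is finite exactly when $C^*$ is Lipschitz. The atoms of $w$ are the corners of $C^*$ in $(0,1)$.

**Theorem 5.**

1. *For every admissible loss, $N(\varepsilon)\gtrsim\max\{\varepsilon^{-2},(\psi(1)/\psi(\varepsilon))^{3/2}\}$.*
2. *If $w$ has a density, also written $w$, then $N(\varepsilon)\lesssim\psi(\varepsilon)^{-3/2}\int w^{3/2}$.*
3. *If $|w|<\infty$, then $N(\varepsilon)\lesssim|w|^2/\psi(\varepsilon)^2$. As $\varepsilon\to0$, the product $\psi(\varepsilon)^2N(\varepsilon)$ then tends to zero if $w$ has no atom, and stays bounded away from zero otherwise.*

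*Proof.* (1) By (2), Lemma 2 and Hölder's inequality,
$$\psi(1)\le\int v\,dw\lesssim\lambda+\lambda\sum_{j\text{ inner}}\frac{v_j}{\rho_j}\le\lambda+\lambda\sum_jx_j^{4/3}\rho_j^{1/3}\lesssim\lambda(1+N^{2/3}).$$
Combine this with (4).

(2) Use the intervals of Lemma 3, and put $\ell_j=b_j-a_j$ and $w_j=w([a_j,b_j])$. Then $N\lesssim\sum_j\ell_j^{-2}$, and (3) gives $\lambda\le\ell_jw_j$. By Hölder's inequality, $\lambda\le\ell_j^{4/3}(\int_{a_j}^{b_j}w^{3/2})^{2/3}$. Solve for $\ell_j^{-2}$ and sum over $j$.

(3) With the same notation,
$$\lambda^2N\lesssim\sum_jw_j^2\le|w|\max_jw_j\le|w|^2 .$$
Suppose that $w$ has no atom, and let $u>0$. There is $h>0$ such that every interval of length $h$ has mass at most $u$. Then (3) gives $w_j\le2u+2\lambda/h$, so $\max_jw_j\to0$ as $\varepsilon\to0$.

If $w$ has an atom at $c_0$, then (3) gives $r(c_0)\le2\lambda/w(\{c_0\})$ for small $\lambda$. Integrating over a neighborhood of $c_0$ of that radius gives $N\gtrsim v(c_0)w(\{c_0\})^2/\lambda^2$. ∎

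By part 1, no loss beats $\sqrt{d/n}$, and no fixed loss of intensity $I$ beats $(d/n)^{2I/3}$. In particular, $I\ge3/4$ is necessary for the rate $\sqrt{d/n}$, which is the classical minimax rate of classification [7]. By part 3, for Lipschitz $C^*$ the true rate is $o(n^{-I/2})$, unless $C^*$ has a corner, in which case it is exactly of order $n^{-I/2}$.

## IV. Applications

We now evaluate the resolution cost, first for fixed losses and then for a loss that varies with $n$. Throughout, $n\ge d\ge2$.

### A. Measuring and Comparing Rates

In this subsection, constants may depend on $\phi$.

**Theorem 6.** *Suppose that $w$ has a density $w(c)\asymp|c-\frac12|^{\alpha-2}v(c)^{\beta-2}$, with $\alpha>1$ and $\beta>0$. Then $\psi(\varepsilon)\asymp\varepsilon^\alpha$, and*
$$N(\varepsilon)\asymp\varepsilon^{-2}+\Lambda\varepsilon^{-3\alpha/2}+\varepsilon^{-\alpha/\beta},$$
*where $\Lambda=\log(e/\varepsilon)$ if $\alpha=4/3$ or $\beta=2/3$, and $\Lambda=1$ otherwise. In the latter case, with $I=1/\alpha$,*
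$$\mathcal R_\phi(n,d)\asymp(d/n)^{\min\{1/2,\;2I/3,\;\beta I\}} .$$

*Proof.* It suffices to treat small $\varepsilon$ and $c\le1/2$. Put $x=1/2-c$. For $h\le1/8$, integrating the density in (3) gives
$$J([c\pm h])\asymp\begin{cases}h^2(x+h)^{\alpha-2},&x\le1/4,\\ h^2(c+h)^{\beta-2},&c\le1/4.\end{cases}$$
Taking $x=0$ shows that $\lambda\asymp\varepsilon^\alpha$. Solving for $h$ gives $r\asymp\lambda^{1/2}(x+\varepsilon)^{1-\alpha/2}$ in the first range, and $r\asymp\lambda^{1/2}(c+\lambda^{1/\beta})^{1-\beta/2}$ in the second. Hence
$$N\asymp\lambda^{-3/2}\Big(\int_0^{1/4}(x+\varepsilon)^{3\alpha/2-3}dx+\int_0^{1/4}c\,(c+\lambda^{1/\beta})^{3\beta/2-3}dc\Big).$$
The first integral is of order $\varepsilon^{3\alpha/2-2}$, $\log(e/\varepsilon)$ or $1$, according as $\alpha$ is below, at or above $4/3$. The second is of order $\lambda^{3/2-1/\beta}$, $\log(e/\varepsilon)$ or $1$, according as $\beta$ is below, at or above $2/3$. Theorem 4 gives the rate. ∎

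*Example 1* (Hinge and ramp losses). Here $C^*$ is a multiple of $\min\{p,1-p\}$, so $r(c)=|c-1/2|+\varepsilon/2$. Thus $N\asymp\varepsilon^{-2}$, and the rate is $\sqrt{d/n}$.

*Example 2* (Squared, logistic and exponential losses). The densities are proportional to $1$, $v^{-1}$ and $v^{-3/2}$. So $\alpha=2$, and $\beta$ equals $2$, $1$ and $1/2$. The rates are $(d/n)^{1/3}$, $(d/n)^{1/3}$ and $(d/n)^{1/4}$. The logistic and exponential losses, which the intensity ranks equally, differ by a power of $n$.

*Example 3* (Strictly convex losses that match the hinge loss). For $k>1$ let
$$\phi(z)=\frac{k-1}k-z+\frac{|z|^k}k .$$
Then $C^*(p)=\frac{k-1}k(1-|2p-1|^{k/(k-1)})$, so $I=1-1/k$ and $\beta=2$. Hence
$$\mathcal R_\phi(n,d)\asymp\begin{cases}(d/n)^{2I/3},&k<4,\\ \sqrt{(d/n)\log(en/d)},&k=4,\\ \sqrt{d/n},&k>4.\end{cases}$$
A linear transfer inequality is therefore not needed for the optimal rate.

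*Example 4* (Equal intensity and conductivity, different rates). Let $\phi(z)$ equal $3/4-3z$ for $z\le-1/2$, $(1-z)^2$ for $|z|\le1/2$, and $(3/4-z)_+$ for $z\ge1/2$. This loss is convex. We have $C^*=4v$ on $[1/4,3/4]$, and $C^*(p)=3\min\{p,1-p\}$ elsewhere. So its $\psi$ agrees with that of the squared loss on $[0,1/2]$. However, $C^*$ has a corner at $3/4$, and by Theorem 5 the rate is $(d/n)^{1/4}$. Thus the behavior of $\psi$ near zero does not determine the rate.

The class $\mathcal F_d$ is not convex. The next result shows that the rate $(d/n)^{1/3}$ of the logistic and squared losses is still exact when training is a convex program.

**Theorem 7.** *Let $\phi$ be convex, and let $w$ have a density $\asymp1$ on $[1/8,1/4]$. If $\varepsilon$ is small and $n\le d\,\psi(\varepsilon)^{-3/2}$, then $\mathbb ER(f_n)-R^*\gtrsim\varepsilon$ for some distribution and some well-specified compact convex class of dimension at most $d$.*

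*Proof.* Choose $\asymp\lambda^{-1/2}$ disjoint intervals $[a_j,b_j]\subset[1/8,1/4]$ with $J=\lambda$. Their lengths are $\ell_j\asymp\lambda^{1/2}$, so $\Omega\asymp\lambda^{-3/2}$. Build the scores and the distribution of Theorem 3 from these intervals. Here $z_j<0$, because $p_j<1/2$.

Consider the functions on the support of the distribution for which, for some $t\in[0,1]$,
$$f(x_*)=(1-2t)z_*,\qquad z_j-t(z_j-z_j^-)\le f(i,z_j)\le z_j\quad\text{for all cells}.$$
They form a compact convex class that contains $f^\circ$. Each is nondecreasing along every line, so the dimension is at most $d$.

Now call a nonempty cell low if its fraction of positive labels is at most $a_j-\ell_j$. Step 3 of the proof of Theorem 3 holds with $e^{4k/\omega_j}$ in place of $e^{k/\omega_j}$, and with $\kappa_1$ depending on $\phi$.

By convexity, on $[-z_0,0]$ an increment of $s$ is between one and two times the corresponding decrease of $\phi$. So for $u\ge(z_j+z_j^-)/2$,
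$$s(u)-s(z_j^-)\ge\frac{\phi(z_j^-)-\phi(z_j)}2\ge\frac{s(z_j)-s(z_j^-)}4\ge\frac\lambda{4\ell_j},$$
where the last step uses (10) and (11).

Take any $f$ in the class with $t\le1/2$. Change its value to $z_j^-$ on low cells and to $-z_*$ at $x_*$. The new function belongs to the class, with $t=1$. On the event of Step 3, (10) shows that the change gains at least $\lambda/4$ per example in low cells. By (10), (13) and the optimality of $z_*$, it loses at most $2\lambda$ per example at $x_*$. As in (14), $f$ is not a minimizer. So on that event every minimizer has $t>1/2$ and misclassifies $x_*$. ∎

### B. $\mathrm{SVM}_\Delta$: The Exact Effect of Data-dependent Loss Modification

Zhang, Liu and Tao propose the loss $\phi_\Delta(z)=(1-z)_+^{1+\Delta}$, with $\Delta$ depending on $n$. Our constants are universal, so we can find its rate for every such dependence.

**Theorem 8.** *Uniformly in $\Delta\in(0,1]$,*
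$$\mathcal R_{\phi_\Delta}(n,d)\asymp\sqrt{d/n}+(\Delta d/n)^{1/3}.$$

*Proof.* Put $g(c)=\log\frac c{1-c}$. The minimizer of $C(c,\cdot)$ is $z(c)=\tanh(g(c)/(2\Delta))$, and $(C^*)'(c)=-s(z(c))$. Since $1\le s'\le4$ on $(-1,1)$,
$$|w|\le8,\qquad w(c)\asymp\frac{e^{-|g(c)|/\Delta}}{\Delta\,v(c)} .$$
As $e^{-|g|}\le4v$, we have $w\lesssim1/\Delta$ everywhere, and so $\int w^{3/2}\lesssim\Delta^{-1/2}$. Also $w\asymp1/\Delta$ for $|c-1/2|\le\Delta/4$. Hence $\psi(\varepsilon)\asymp\varepsilon^2/\Delta$ for $\varepsilon\le\Delta/2$, and convexity gives $\psi(\varepsilon)\gtrsim\varepsilon$ for larger $\varepsilon$. Parts 2 and 3 of Theorem 5, applied in these two ranges, give
$$N(\varepsilon)\lesssim\varepsilon^{-2}+\Delta\varepsilon^{-3}.$$

If $\varepsilon/\Delta$ is below a small universal constant, then (3) gives $r(c)\lesssim\varepsilon$ for $|c-1/2|\le\Delta/8$. In that case $N\gtrsim\Delta\varepsilon^{-3}$. Together with (4), this proves the reverse inequality for all $\varepsilon$. Theorem 4 gives the rate. ∎

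Thus $\phi_\Delta$ matches the hinge loss exactly when $\Delta\lesssim\sqrt{d/n}$, and it is never faster. In particular, the rate $n^{-5/4}$ stated in [20] for $\Delta=O(n^{-2})$ cannot hold as a distribution-free bound. Its derivation uses the quadratic expansion of $\psi$, which is valid only for $\theta\lesssim\Delta$.

## V. Conclusions and Future Work

Over well-specified classes of dimension at most $d$, the resolution cost determines the worst-case classification rate of the empirical surrogate risk minimizer up to universal constants. It depends on the curvature of $C^*$ on all of $[0,1]$, whereas the consistency intensity depends only on the curvature near $1/2$. The fastest rate available to any surrogate is $\sqrt{d/n}$, and a loss attains it exactly when $N(\varepsilon)=O(\varepsilon^{-2})$.

Three questions remain. The first is the corresponding formula under low-noise conditions. The second is its extension to level sets of infinite VC dimension. The third is the exact rate of every convex loss over convex classes, which Theorem 7 settles only in part.

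## References

[1] H. Bao. Proper losses, moduli of convexity, and surrogate regret bounds. *COLT*, 2023.

[2] Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electron. J. Statist.* 10, 2016. Numbering as in arXiv:1411.5571.

[3] P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101, 2006.

[4] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* 15, 1987.

[5] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.

[6] Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

[7] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

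[8] R. Frongillo, H. Luo, N. A. Mehta and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

[9] R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

[10] S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.* 86, 2014.

[11] S. Hanneke and L. Yang. Surrogate losses in passive and active learning. *Electron. J. Statist.* 13, 2019.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[13] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[14] M. Mahdavi, L. Zhang and R. Jin. Binary excess risk for smooth convex surrogates. arXiv:1402.1792, 2014.

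[15] A. Mao, M. Mohri and Y. Zhong. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968, 2024.

[16] M. Mohri and Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

[17] M. D. Reid and R. C. Williamson. Composite binary losses. *J. Mach. Learn. Res.* 11, 2010.

[18] M. J. Schervish. A general method for comparing probability assessors. *Ann. Statist.* 17, 1989.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] J. Zhang, T. Liu and D. Tao. On the rates of convergence from surrogate risk minimizers to the Bayes optimal classifier. arXiv:1802.03688, 2018.

[21] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* 32, 2004.
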